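# Can Non-myopic Agents Learn Efficiently? First-Best Equilibria with Two Decisions and Finite Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ selfish players must choose between two irreversible decisions, such as buying a product or publicly declining it. The right decision depends on a binary state, about which each player has a finite-valued signal of bounded strength. In each turn one randomly drawn player may decide or wait, and rewards are discounted by $\delta$ per turn. We assume that a decision pays no less when right than when wrong, and that at every belief some decision is no worse than waiting forever. We construct sequential equilibria in pure strategies whose payoffs converge to the full-information payoff whenever $N\to\infty$ and $N(1-\delta)\to0$. Both conditions are necessary. For $\delta$ close enough to one, depending on $N$, the expected total number of mistakes is bounded independently of $N$. By contrast, without waiting every rule of behavior makes at least of order $\log N$ mistakes, and if players can only buy or wait every equilibrium makes of order $N$. For all binary signals and almost all finite ones, the best equilibrium makes $\Theta(\min\{N,1+N^2(1-\delta)\})$ expected mistakes. The classical inefficient outcome also remains an equilibrium.

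## I. Introduction

A large group of consumers usually knows, in total, whether a new product is worth having. Each member knows little, and the others see only what she does. A consumer who is unsure can postpone her choice and watch, but postponing is costly, and if everyone watches there is nothing to see. We ask how much of the group's information can be put to use when players choose their own timing, with no messages, payments or planner.

When players act once in a fixed order, they may fall into an *informational cascade*, in which actions stop conveying information [1], [2]. With bounded signals the group then herds on the wrong decision with positive probability [3]. Rosenberg and Vieille [4] call learning efficient when the expected number of wrong decisions is finite, and show that even unbounded signals need not suffice. For unbounded signals with regular tails, a planner who controls disclosure and has a finite budget cannot repair this [5]. Making some players ignore the history gives an error of order $1/t$ for the $t$-th player [6], which is still not summable.

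The literature on endogenous timing has mostly found that waiting brings its own inefficiency. In the equilibria studied in [7]–[10], players delay in the hope of learning from others, and information is lost or arrives late. Patient players can eventually choose correctly on some directed networks [11], by a criterion that disregards the delay. Closest in spirit is the work of Hauser, Murto and Välimäki [12], which we know only in outline. They put forward endogenous timing as a way to aggregate bounded signals, and we do not claim that idea. Our concern is whether aggregation is possible with no loss of welfare, delay included.

We build on the model of Bistritz, Heydaribeni and Anastasopoulos [13], where a randomly drawn player may buy or wait. For sufficiently patient players they find an equilibrium in which pessimists reveal their signals by waiting, so that a bad product is rarely adopted by all. A good product, however, is abandoned with probability bounded away from zero. We add one move to their game: a player may also decline for good, in public, even if this pays exactly what waiting forever pays. We also allow general finite signals and more general payoffs.

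The first contribution of this paper is an equilibrium in which players keep revealing information after their decisions have stopped depending on it. A player whose signal is most opposed to the consensus waits, and any other player follows the consensus. To prevent free riding, a wait makes everybody else pause until the waiting player has decided. She is released if she happens not to be drawn for a prescribed number of turns, and this chance is tuned so that only her type wants it. The pause is related to the asymmetric equilibria of the war of attrition [14], and signaling by delay is familiar from bargaining [15]. The main difficulty is that in a finite population every type of every bystander must be willing to wait, even during the last possible pause.

The second contribution is to show that these equilibria approach the first-best payoff when $N\to\infty$ and $N(1-\delta)\to0$, and that no equilibria do so otherwise. For sufficiently patient players the expected number of mistakes is bounded in $N$. To our knowledge, neither conclusion was known for bounded signals, two decisions and a fully observed history. Selfish players who may wait thus outperform any obedient team that may not.

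The final contribution is the order of the number of mistakes in the best equilibrium, uniformly in $N$ and $\delta$, for binary signals and almost all finite signals.

Section II states the model. Section III constructs the strategies, and Section IV shows that they form an equilibrium. Section V contains the main results, Section VI an example, and Section VII our conclusions. The longer proofs are in the Appendices.

### A. Notation

We write $\mathbb P_v$ and $\mathbb E_v$ for probability and expectation given the state $v$. The letters $c,C$ denote positive constants that may change from line to line. All constants depend only on the prior, the signal distribution and the payoffs.

## II. Problem Formulation

The state $V\in\{-1,1\}$ has a prior with full support. Player $n\in\{1,\dots,N\}$ privately observes a signal $X^n$ in a finite set $\mathcal X$. Given $V=v$, the signals are independent with common law $Q(\cdot|v)$. We assume $Q(x|v)>0$ for all $x,v$, and $Q(\cdot|1)\ne Q(\cdot|-1)$.

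In turn $t=0,1,\dots$ a player $n_t$ is drawn uniformly, independently of everything else. If she has not yet decided, she either waits or takes a final decision $a\in\{-1,1\}$. All draws and moves are public. Deciding $a$ in turn $t$ gives the reward $\delta^tu(a,V)$, where $0<\delta<1$. Never deciding gives $0$. The following assumption is in force throughout.

**Assumption 1.** For each $a$ we have $u(a,a)>u(-a,a)$ and $u(a,a)\ge u(a,-a)$. At every belief about $V$, some decision has nonnegative expected payoff.

One example is a choice between rival products, $u(a,v)=av$. Another is $u(1,v)=v$ and $u(-1,v)=\alpha\in[0,1)$. For $\alpha=0$ these are the payoffs of [13], with a public refusal added.

We measure a strategy profile by two quantities:

- $M$ is the expected number of players who do not eventually take the decision $V$.
- $L$ is $\mathbb E\,u(V,V)$ minus the expected average discounted reward. It is the loss per player relative to knowing $V$ and acting at time $0$.

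Divide the payoffs in state $v$ by $u(v,v)-u(-v,v)$, multiply the prior weight of $v$ by the same number, and renormalize the prior. This preserves all best responses, and changes $M$ and $L$ by bounded factors. We may therefore assume
$$u(a,v)=w_v-\mathbf 1\{a\ne v\}.$$
Assumption 1 gives $w_1,w_{-1}\ge0$ and $w_1+w_{-1}\ge1$. Applied at beliefs close to the state $a$, it also shows that $w_a=0$ only if $u(a,\cdot)\equiv0$.

The *score* of a belief is its log-odds $z$ of $V=1$, and we put $p(z)=e^z/(1+e^z)$. Let $u_a(z)$ be the expected payoff of decision $a$, and let $U=\max\{u_1,u_{-1}\}$. Then $0\le U\le C$, and for either $a$,
$$U(z)=u_a(z)+\tanh(|z|/2)\,\mathbf 1\{az<0\}.\tag{1}$$

We identify each signal with its log-likelihood ratio, so that $Q(x|1)=e^xQ(x|-1)$. Signals with equal ratios are merged, since the distinction between them is only a private randomization. Let
$$h=\max\mathcal X>0,\qquad l=-\min\mathcal X>0,\qquad H=h+l.$$
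Finally, let
$$\varepsilon=N(1-\delta),\qquad \rho=\delta\Big(1-\frac1N\Big),\qquad \beta=\frac{\delta/N}{1-\rho}=\frac{\delta}{\delta+\varepsilon}.$$
Here $\beta$ is the expected discount until a given player is next drawn.

## III. Construction of Structured Equilibria

### A. Solution Concept

Our positive results concern sequential equilibria [16]. Strategies must be optimal at every information set, and beliefs must be pointwise limits of the Bayesian beliefs of completely mixed profiles that converge to these strategies. Our lower bounds hold for all Nash equilibria, including mixed and asymmetric ones.

### B. The Walk of the Public Score

A *cut* splits $\mathcal X$ into a nonempty lower part and a nonempty upper part. Each part $S$ has a *step*
$$\ell(S)=\log\frac{Q(S|1)}{Q(S|-1)}\in[-l,h],$$
which is negative for lower parts and positive for upper parts.

Let $Z=[-h,l]$. When the public score lies outside $Z$, a single signal cannot change the optimal decision. We attach a cut to every score $y$:

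- For $y\in Z$, the upper part consists of the $x$ with $y+x>0$, or with $y+x=0$ and $x\ge0$.
- For $y>l$, the lower part is $\{-l\}$.
- For $y<-h$, the upper part is $\{h\}$.

**Definition 1.** The *walk* starts at the prior score $Y_0=y_0$ and moves by $Y_{k+1}=Y_k+\ell(S_k)$. Here $S_k$ is the part of the cut at $Y_k$ that contains a new, conditionally independent signal. A *path* is any sequence of scores that these transitions allow.

By the strict Cauchy–Schwarz inequality we can fix $0<\gamma\le\min\{h,l\}/2$ such that $\sum_S\sqrt{Q(S|1)Q(S|-1)}\le e^{-\gamma/2}$ for every cut. Then, under $\mathbb P_v$,
$$e^{-vY_k}\ \text{is a martingale},\qquad e^{(\gamma k-vY_k)/2}\ \text{is a supermartingale}.\tag{2}$$

The construction has two parameters, an integer $K\ge0$ and a number $b\ge0$. Put
$$b_k=\min\{b,\gamma(K-k)\}.$$
A pair $(y,k)$ is *live* if $k<N$ and either $y\in Z$ or $|y|<b_k$. Let $\tau$ be the first index at which $(Y_k,k)$ is not live.

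Live scores satisfy $|y|\le b+H$. For a walk started at $(y,k)$, Markov's inequality and (2) therefore give $\mathbb P_v(\tau>j)\le e^{(b+H-vy-\gamma(j-k))/2}$. Summing over $j\ge k$, with each term capped at one,
$$\mathbb E_v(\tau-k)\le C(1+|b-vy|).\tag{3}$$

A player with an extreme signal changes her mind only if the walk leaves $Z$ on the opposite side, so we need to know by how much it can overshoot. Let $d$ be the smallest absolute value of a step, $m_0=\lfloor H/d\rfloor+1$ and $m=2m_0$.

**Definition 2.** For $y\in Z$, consider the paths from $y$ of at most $m$ steps that stay in $Z$ until their last step. Let $g(y)$ be the largest $\eta\le1$ such that one of them ends at or below $-h-\eta$ and another ends at or above $l+\eta$. Let $\eta_K$ be the minimum of $g$ over the points of $Z$ that a path from $y_0$ reaches in at most $K$ steps, or $1$ if there are none.

We call $Q$ *regular* if its $2(|\mathcal X|-1)$ steps are either integer multiples of one number or linearly independent over $\mathbb Q$.

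**Lemma 1.** *We have $\eta_K>0$ for every $K$. If $Q$ is regular, then $\inf_K\eta_K>0$. Every binary $Q$ is regular, and so is Lebesgue-almost every $Q$ on a given finite alphabet.*

*Proof:* See Appendix A. ∎

### C. Strategies and Beliefs

We now define a pure profile $\boldsymbol s(K,b)$ that treats all players alike. The public state contains a pair $(y,k)$, initially $(y_0,0)$. The market is *paused* as specified below. At other times it is *open* if $(y,k)$ is live and *closed* if not.

A player is *fresh* if she has neither decided nor acted in an open market. An undecided player who has waited in an open market is *marked*. When a fresh player acts in an open market, her move indicates a part $S$ of the cut at $y$. The others infer that her signal lies in $S$, and the pair becomes $(y+\ell(S),k+1)$.

- **R1 (open market, $y\in Z$).** A fresh player decides $1$ if her signal is in the upper part, and $-1$ otherwise.
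- **R2 (open market, $y\notin Z$).** A fresh player waits if $y>l$ and her signal is $-l$, or if $y<-h$ and her signal is $h$. Otherwise she decides $\operatorname{sign}(y)$. A player who waits here is a *dissenter*, and her wait starts a pause with a timer $T=T(y,k)\in\{0,1,\dots,\infty\}$.
- **R3 (pause).** Fresh players wait. The dissenter, if drawn, takes the best decision for her own belief. If she is not drawn in the $T$ turns following her dissent, the pause ends after these turns. Otherwise it ends only when she decides.
- **R4 (closed market).** Fresh players decide $\operatorname{sign}(y)$.
- **R5 (other marked players).** Their moves affect neither the public state nor anyone's beliefs. Each follows an optimal stopping rule for her own belief, and decides as soon as deciding is optimal.

In R3 and R5, ties between the two decisions go to $1$. Three deviations by fresh players need separate treatment.

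- **D1.** After a wait under R1, the player is believed to have signal $h$ if $y\ge l-h$, and $-l$ otherwise. That signal is added to $y$, and the market closes permanently. The new score is at least $l$ or below $-h$.
- **D2.** The decision $-\operatorname{sign}(y)$ under R2 is treated as if it were $\operatorname{sign}(y)$.
- **D3.** A decision during a pause conveys no information. It ends the pause, increases $k$ by one, and replaces every $b_j$ by $0$.

No other move conveys information. At every history at which R2 applies, $y$ is thus the end of a $k$-step path from $y_0$, and exactly $N-k$ players are fresh.

**Lemma 2.** *These beliefs are consistent. A player's score is the public score, minus her own contribution to it, plus her signal.*

*Proof:* See Appendix B. ∎

It remains to choose the timers. Consider a dissent at $(y,k)$, and let $y'$ be the new public score. Let $W(z)$ be the optimal value of a marked player with score $z$, evaluated at the end of a turn after which the market is unpaused at $(y',k+1)$. This function depends only on timers with larger index $k$.

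The dissenter is first drawn $i$ turns later with probability $(1-1/N)^{i-1}/N$. So a player with score $z$ who waits under R2 obtains
$$\beta(1-\rho^T)U(z)+\rho^TW(z).\tag{4}$$
By backward induction on $k$, define $T(y,k)$ as the supremum of the integers $T\ge0$ for which (4) is at least $U(z)$ at $z=y'$. If there are none, set $T(y,k)=0$.

## IV. Equilibrium Analysis

The first lemma shows that bystanders respect a pause, and that a truthful dissenter values being released.

**Lemma 3.** *There is $c_0\in(0,1]$ with the following property. Suppose $K+m\le N/2$ and $\varepsilon e^b\le c_0\eta_K$, and consider a dissent that leads to the score $y'$. Whatever the timers:*

1. *During the pause, a fresh player with any signal $x$ gets at least $U(y'+x)$ by waiting until she is first drawn outside a pause and then taking her best decision.*
2. *$W(y')\ge U(y')$.*

*Proof:* See Appendix C. ∎

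The reason is that the walk may cross $Z$ before a given bystander is called. Inside $Z$ the rule D1 enforces play without any pause, so a crossing remains possible after the last pause. This prevents unraveling from the end.

**Lemma 4.** *Under the hypotheses of Lemma 3, and for $N$ larger than a constant, the moves prescribed by R2 are optimal for every signal.*

*Proof:* See Appendix D. ∎

**Theorem 1 (Existence).** *There is a constant $N_0$ such that $\boldsymbol s(K,b)$ is a sequential equilibrium whenever*
$$N\ge N_0,\qquad K\le N/4,\qquad \varepsilon e^b\le c_0\eta_K.$$
*The profile $\boldsymbol s(0,0)$ is a sequential equilibrium for all $N$ and $\delta$.*

*Proof:* Take $N_0\ge4m$ large enough for Lemma 4. By Lemma 2, from any information set a player faces a discounted dynamic program with bounded rewards. It therefore suffices to exclude one-step deviations. If she expects no more information, taking her best decision at once is optimal, because $U\ge0$.

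In a closed market no information arrives. If a fresh player remains, then $y\ge l$ or $y<-h$, so $\operatorname{sign}(y)$ is a best decision for every signal.

Under R1 the prescribed decision is a best one. Waiting would close the market and teach the player nothing. Rule R2 is covered by Lemma 4.

A dissenter who is drawn during her pause will learn nothing for as long as she stays, so deciding is optimal.

A fresh player who waits during a pause and then conforms receives at least $U$ of her score when she is first drawn outside a pause. By Lemma 3, this is at least as good as deciding now.

Rule R5 is optimal by definition. For $K=0$, rules R2 and R3 never apply, so no restriction on $N$ or $\delta$ is needed. ∎

Under $\boldsymbol s(0,0)$ everyone decides myopically at her first opportunity, as in [2]. The efficiency results below therefore cannot hold for all equilibria.

## V. Informational Cascades

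**Definition 3.** An *informational cascade* has begun when no further move will change the public belief about $V$. It is *bad* if $V$ is not the unique best decision at that belief. We write $B$ for the probability of a bad cascade.

Under $\boldsymbol s(K,b)$ the cascade begins after step $\tau$, and $B=\mathbb P(VY_\tau\le0)$.

**Lemma 5.** *For $K\le N/4$, the profile $\boldsymbol s(K,b)$ satisfies*
$$B\le C(e^{-b}+e^{-cK}),\qquad M\le C+NB,\qquad L\le \frac MN+C\varepsilon(1+b).$$

*Proof:* See Appendix E. ∎

The next theorem limits what any equilibrium can do.

**Theorem 2.** *Every Nash equilibrium satisfies*
$$M\ge c\min\{N,1+N\varepsilon\},\qquad L\ge c\max\big\{e^{-Nh},\min\{\varepsilon,1\}\big\}.$$

*Proof:* See Appendix F. ∎

### A. Large Populations

**Theorem 3 (First best).** *For a sequence of pairs $(N,\delta)$, the following are equivalent.*

1. *$N\to\infty$ and $N(1-\delta)\to0$.*
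2. *There are pure sequential equilibria with $L\to0$, $M/N\to0$ and $B\to0$.*
3. *There are Nash equilibria with $L\to0$, or with $M/N\to0$.*

*Proof:* Assume 1. Fix $K$ and let $b=K$. Since $\eta_K>0$, Theorem 1 applies far enough along the sequence. By Lemma 5, the upper limits of $L$, $M/N$ and $B$ are at most $Ce^{-cK}$. Letting $K$ grow slowly enough gives 2. Clearly 2 implies 3, and 3 implies 1 by Theorem 2. ∎

### B. Finite $N$ and Large Enough $\delta<1$

**Theorem 4 (Boundedly many mistakes).** *For every $N$ there is $\delta_N<1$ such that, for all $\delta\in[\delta_N,1)$, some pure sequential equilibrium has*
$$M\le C,\qquad NL\le C,\qquad B\le Ce^{-cN}.$$
*The constants do not depend on $N$ or $\delta$.*

*Proof:* For $N<N_0$ use $\boldsymbol s(0,0)$. Otherwise take $K=\lfloor N/4\rfloor$ and $b=N$, and require $\varepsilon\le c_0\eta_Ke^{-N}$. Then apply Theorem 1 and Lemma 5. ∎

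Thus the whole population loses a bounded amount, counting both errors and delay, and bad cascades are exponentially rare in both states.

### C. The Optimal Rate

**Theorem 5.** *Let $Q$ be regular. For all $N$ and $\delta\in(0,1)$, the infimum $M^*$ of $M$ over Nash equilibria satisfies*
$$c\min\{N,1+N^2(1-\delta)\}\le M^*\le C\min\{N,1+N^2(1-\delta)\}.$$
*The upper bound holds for a pure sequential equilibrium which, if $\varepsilon\le1$, also has $L\le C\big(1/N+\varepsilon\log(e/\varepsilon)\big)$.*

*Proof:* The lower bound is Theorem 2. Let $\eta=\inf_K\eta_K$, which is positive by Lemma 1. If $N\ge N_0$ and $\varepsilon\le c_0\eta$, apply Theorem 1 and Lemma 5 with $K=\lfloor N/4\rfloor$ and $b=\log(c_0\eta/\varepsilon)$. Otherwise use $\boldsymbol s(0,0)$, for which the trivial bounds $M\le N$ and $L\le C$ suffice. ∎

### D. Removing One of the Options

The following bounds use standard arguments. They show that Theorem 4 needs both the option to wait and the second public decision.

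**Theorem 6.**

1. *Every profile in which all players decide at their first opportunity, whether or not it is an equilibrium, has $M\ge c\log N$.*
2. *Suppose players can only wait or buy, buying pays $V$, and never buying counts as the decision $-1$. Then every Nash equilibrium, for every $\delta$, has $M\ge cN$.*

*Proof:* See Appendix G. ∎

## VI. An Example

Take the setting of [13]: a uniform prior, symmetric binary signals, and a product that pays $V$. Add a public refusal that pays $0$. In units of $h=l$, the public score is the number of good signals revealed minus the number of bad ones.

At scores $-1$, $0$ and $1$, a fresh player buys or declines according to her signal. At live scores of $2$ or more, an optimist buys and a pessimist waits. The pessimist then buys during the pause, unless the timer releases her first.

In [13], learning ends at the score $-2$, because nobody buys there and the two types cannot be told apart. Here, as long as the pair is live, a pessimist declines at once and an optimist declines one opportunity later. Both make the same decision, but its timing reveals the signal, and a good product can recover.

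With a refusal worth exactly $0$, these players are indifferent about their timing. The theorems do not depend on that indifference. If a refusal is worth $\alpha\in(0,1)$, delay is costly, and a finite timer compensates the dissenting optimist.

## VII. Conclusions

With two states, two irreversible decisions satisfying Assumption 1, and finite signals, bounded private information does not by itself prevent efficient social learning. A large and patient population has an equilibrium in which timing carries the information that decisions conceal, and almost no welfare is lost in delay.

Our results establish existence, and the classical cascade outcome remains available. The construction uses extreme, though consistent, beliefs after an unexpected wait. It also uses the fact that the strongest signals have positive probability. We leave open the cases of atomless signals and of more states or decisions, and whether Theorem 5 needs regularity.

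## Appendix A: Proof of Lemma 1

From any $y\in Z$, consecutive steps in one direction leave $Z$ within $m_0$ steps. Hence $g(y)>0$. Finitely many points are reachable within $K$ steps, so $\eta_K>0$. If all steps are multiples of one number, only finitely many points of $Z$ are reachable at all, so $\inf_K\eta_K>0$.

Suppose now that the steps are linearly independent over $\mathbb Q$. From each $y\in Z$ some step stays in $Z$: the upward one if $y\le l-h$, and the downward one otherwise. Compare two paths from $y$. The first steps down until it leaves $Z$. The second stays in $Z$ for $m_0$ steps and then steps down until it leaves.

Their lengths are different and at most $m$. So their endpoints differ by a nontrivial integer combination of steps, with coefficients at most $m$ in absolute value. There are finitely many such combinations, and none is zero. Thus one endpoint is at or below $-h-c$, with $c$ independent of $y$. The upper side is symmetric, so $\inf_Zg>0$.

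A binary signal has two steps, which are either commensurable or independent. On a general alphabet the likelihood ratios are distinct for almost every $Q$; fix their order. A cut with steps $s^-<0<s^+$ and lower part $S$ satisfies
$$Q(S|-1)=\frac{e^{s^+}-1}{e^{s^+}-e^{s^-}},\qquad Q(S|1)=e^{s^-}Q(S|-1).$$
So $Q$ is a smooth function of its vector of steps, and both have dimension $2(|\mathcal X|-1)$. The rationally dependent vectors form a null set, and its image is null. ∎

## Appendix B: Proof of Lemma 2

For small $\nu>0$, give each non-prescribed move the following probability:

- $1/\log(1/\nu)$ for a marked player;
- $\nu$ for a fresh player in a paused or closed market;
- $\nu$ for a fresh player in an open market, if the move falls under D1 or D2 and her signal is among those inferred from it;
- $\nu^2$ in all other cases.

Given the signals, the probability of a public history is proportional to a product with one factor per player, each depending only on that player's signal.

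Moves by a fresh player outside an open market have the same probability for all signals. Her single move in an open market has equal probability for all signals in the inferred set. For the other signals its probability is smaller by a factor $O(\nu)$.

If she becomes marked, the inferred set is a single signal. Her next $t$ moves change the likelihood ratios by a factor of at most $\log^t(1/\nu)$, and $\nu\log^t(1/\nu)\to0$.

The limiting belief is therefore the prior conditioned on each signal lying in its inferred set. In a player's own belief her factor cancels, and she conditions on her true signal instead. ∎

## Appendix C: Proof of Lemma 3

By symmetry, let the dissent occur at $(y,k)$ with $l<y<b_k$. Then $y'=y-l>0$ and $k':=k+1\le K$. Write $\eta=\eta_K$, and start the walk at $(y',k')$.

For part 1, the fresh players act in the open market in a uniformly random order. Let $J$ be the index at which our player's turn in this order comes. We generate the walk from the signals of those ahead of her, and from fictitious signals after index $J$. Then $J$ is uniform on $\{k',\dots,N-1\}$ and independent of $V$ and of the walk, so $\mathbb P(J\ge K+m)\ge1/2$.

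For part 2, let the marked player wait until she is drawn in the closed market, and put $J=N$ and $x=0$.

In both cases the player starts with score $z=y'+x$ and decides with score $Y_{J\wedge\tau}+x$. Unconditional probabilities below refer to her belief.

*Step 1: returning to $Z$.* Let $\sigma$ be the first $j\ge k'$ with $Y_j\in Z$ or $Y_j\ge b_j$. Steps are at least $-l$, so the walk is positive up to $\sigma$. Since $b_K=0$, we have $\sigma\le K$. All pairs before $\sigma$ are live.

If $Y_\sigma\notin Z$, then $Y_\sigma\ge b_\sigma\ge b_k-\gamma(\sigma-k)$, and hence
$$Y_\sigma+\gamma\sigma>y+\gamma k=(y'+\gamma k')+(l-\gamma).$$
By (2) and the maximal inequality, this has $\mathbb P_{-1}$-probability at most $e^{-(l-\gamma)/2}\le e^{-l/4}$.

If $Y_\sigma\in Z$, Definition 2 provides a path from $Y_\sigma$ to a score at or below $-h-\eta$. Its probability is at least $q^m$, where $q=\min_{x,v}Q(x|v)$, and all its pairs except possibly the last are live. Thus
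$$\mathbb P_{-1}\big(Y_j\le-h-\eta\text{ for some }j\le\tau\wedge(K+m)\big)\ge(1-e^{-l/4})q^m.\tag{5}$$

*Step 2: the gain from information.* The posterior $p(Y_j+x)$ is a martingale. So $u_a(Y_j+x)$ is a martingale for each $a$, and $U(Y_j+x)$ is a bounded submartingale.

Let $a=1$ if $z\ge0$ and $a=-1$ otherwise. Stop at the first index with $a(Y_j+x)\le-\eta$, or at $J\wedge\tau$ if that is earlier. Optional stopping and (1) give
$$\mathbb E\,U(Y_{J\wedge\tau}+x)-U(z)\ge\tanh(\eta/2)\;\mathbb P\big(a(Y_j+x)\le-\eta\text{ for some }j\le J\wedge\tau\big).$$

If $z\ge0$, then $\mathbb P(V=-1)\ge e^{-y-h}/2$. By (5), $x\le h$ and the independence of $J$, the last probability is at least $ce^{-y}$.

If $z<0$, then $0<y'<l$, so $y'\in Z$. The upward path of Definition 2 and $x\ge-l$ show that the probability is at least $q^m/2$.

In both cases,
$$\mathbb E\,U(Y_{J\wedge\tau}+x)-U(z)\ge c\,\eta\,e^{-y}.\tag{6}$$

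*Step 3: the cost of delay.* The time until she decides consists of at most $2(\tau-k)$ spells. These are the rest of the current pause, a wait for a fresh player and possibly a pause for each further step, and a last wait for her own draw.

Each spell ends no later than the next draw of some player who can be named at its start. Its conditional mean length is therefore at most $N$. The expected delay is at most $2N\,\mathbb E(\tau-k)$.

We have $\mathbb P(V=-1)\le e^{-z}\le e^{2l-y}$ and $0<y<b$. So (3) gives
$$\mathbb E(\tau-k)\le C(1+b-y)+Ce^{-y}(1+2b)\le Ce^{b-y}.$$
Since $1-\delta^t\le t(1-\delta)$ and $U$ is bounded, discounting costs at most $C\varepsilon e^{b-y}$. This is at most the gain (6) if $\varepsilon e^b\le c_0\eta$ and $c_0$ is small enough. ∎

## Appendix D: Proof of Lemma 4

By symmetry let $y>l$. Decision $1$ is then better than decision $-1$ for every signal, and we only need to compare it with waiting.

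If $w_1=0$, then $U$ vanishes at positive scores and $T=\infty$. Both moves give $0$ to every signal, and we are done. Assume $w_1>0$.

Represent a score $z>0$ by $r=e^{-z}$. The dissenting signal has $r^*=e^{-y'}<1$. Every other signal has $r\le e^{-\zeta}r^*$, where $\zeta>0$ is the smallest gap between signals. Put
$$G(r)=(1+r)U(z)=w_1+r(w_{-1}-1),\qquad D(r)=(1+r)W(z)-\beta G(r).$$

Given $V$, the public process that a marked player watches does not depend on her signal. Hence $(1+r)W(z)=\sup(R_1+rR_{-1})$, where the supremum is over her stopping rules and $R_v$ is a rule's expected reward in state $v$. She must first be drawn, so $R_1\le\beta w_1$. Thus $D$ extends to a convex function on $[0,r^*]$ with $D(0)\le0$, and
$$D(r)\le\frac r{r^*}D(r^*).\tag{7}$$

By (4), the advantage of waiting, multiplied by $1+r$, equals $\rho^TD(r)-(1-\beta)G(r)$. We have $G(r^*)>0$, because $G$ is affine with $G(0)>0$ and $G(1)\ge0$. By part 2 of Lemma 3, the advantage is nonnegative at $r=r^*$ and $T=0$. The timer is therefore finite and satisfies
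$$\rho^TD(r^*)\ge(1-\beta)G(r^*)>\rho^{T+1}D(r^*).\tag{8}$$
The first inequality says that the dissenting signal is willing to wait.

For any other signal, $0\le G(r)\le w_1+w_{-1}$ gives
$$\frac r{r^*}G(r^*)=G(r)-\Big(1-\frac r{r^*}\Big)w_1\le\kappa G(r),\qquad \kappa=1-\frac{(1-e^{-\zeta})w_1}{w_1+w_{-1}}<1.$$
Together with (7) and (8), this yields $\rho^TD(r)\le(\kappa/\rho)(1-\beta)G(r)$. Since $\varepsilon\le1$, we have $\rho\ge1-2/N$, which is at least $\kappa$ for large $N$. So every other signal is willing to decide. ∎

## Appendix E: Proof of Lemma 5

Condition on $V=v$. By (2) and the maximal inequality,
$$\mathbb P_v(vY_j\le H\text{ for some }j\ge k)\le Ce^{-\gamma k/2}.\tag{9}$$

A bad cascade with $\tau>K/2$ has probability at most $Ce^{-\gamma K/4}$, by (9). A bad cascade with $\tau\le K/2$ requires $vY_\tau\le-\min\{b,\gamma K/2\}$. By the martingale in (2), this has probability at most $C(e^{-b}+e^{-\gamma K/2})$. This proves the bound on $B$.

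Every player decides no later than her first draw after the market closes. The player who acts in the open market at index $k$ eventually takes a best decision for her score. That score is either $Y_k$ plus her signal or, if she was released, $Y_j$ for some $j>k$. So she can be wrong only on the event in (9), and summing over $k$ gives a constant. The remaining players are wrong only in a bad cascade. Hence $M\le C+NB$.

A player who decides $a$ in turn $t$ loses at most $\mathbf 1\{a\ne V\}+Ct(1-\delta)$. Counting spells as in Appendix C, her expected decision time is at most $N(2\,\mathbb E\tau+1)$. By (3) this is at most $CN(1+b)$, which gives the bound on $L$. ∎

## Appendix F: Proof of Theorem 2

Fix any profile and a public history of positive probability. Let $f^n(x)$ be the product of the probabilities of player $n$'s past moves given her signal $x$. By conditional independence, the public score is
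$$y=y_0+\sum_n\ell^n,\qquad \ell^n=\log\frac{\sum_xf^n(x)Q(x|1)}{\sum_xf^n(x)Q(x|-1)}\in[-l,h].\tag{10}$$
Player $n$'s score is $y-\ell^n+X^n$, which is within $H$ of $y$. One move changes $y$ by at most $H$.

*Impatience.* By symmetry assume $w_1>0$. At score $z$, write $p=p(z)$ and $\bar w=pw_1+(1-p)w_{-1}$. Waiting yields at most $\beta\bar w$, while deciding $1$ yields $\bar w-(1-p)$. So deciding $1$ is uniquely optimal when
$$z>z^*:=\max\{0,-\log((1-\beta)w_1)\}.$$

In a Nash equilibrium the public score therefore stops changing once it exceeds $z^*+H$. It never exceeds $\max\{y_0,z^*+2H\}$, and by (10) it never exceeds $y_0+Nh$. Since $1-\beta\ge\min\{\varepsilon,1\}/2$, every public event $E$ satisfies
$$\mathbb P_{-1}(E)\ge\theta\,\mathbb P_1(E),\qquad \theta=c\max\big\{e^{-Nh},\min\{\varepsilon,1\}\big\}\le1.$$
Take $E$ to be the event that player $n$ decides $1$. Her error probabilities in the two states sum to at least $\theta$, so $M\ge cN\theta$.

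Next let $\phi=\delta^t$ if she decides $1$ in turn $t$, and $\phi=0$ if she never does. Her expected loss is at least $\min\{w_1,1\}(1-\mathbb E_1\phi)$ in state $1$. It is at least $\mathbb E_{-1}\phi\ge\theta\,\mathbb E_1\phi$ in state $-1$. Hence $L\ge c\theta$.

*The first decision.* It remains to show $M\ge c$, which holds for every profile. Condition on the sequence of draws. Let $T_n$ be the turn in which player $n$ would decide if all the others kept waiting, and let $A_n$ be that decision. Given $V$, the pairs $(T_n,A_n)$ are independent. The laws of each pair in the two states are within a factor $1/\lambda$ of each other, where $\lambda=e^{-H}$.

If $\sum_n\mathbb P_1(T_n<\infty)\le1/2$, then in state $1$ nobody ever decides with probability at least $1/2$, and we are done.

Otherwise let $t^*$ be the first turn with $\sum_n\mathbb P_1(T_n\le t^*)\ge\lambda/2$. For $t\le t^*$ and both $v$, we have $\sum_n\mathbb P_v(T_n<t)\le1/2$. Therefore
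$$\sum_v\mathbb P_v(\text{the first decision is }-v)\ge\frac12\sum_v\sum_{t\le t^*}\mathbb P_v(T_{n_t}=t,\,A_{n_t}=-v)\ge\frac\lambda2\sum_{t\le t^*}\mathbb P_1(T_{n_t}=t)\ge\frac{\lambda^2}4.$$
This gives $M\ge c$. ∎

## Appendix G: Proof of Theorem 6

*Part 1.* Condition on the draws, and let $M_v$ be the expected number of mistakes in state $v$. Let $e_v$ be the probability that the next decision is $-1$, given the earlier decisions and $V=v$. Both $e_v$ and $1-e_v$ change by a factor of at most $e^H$ when $v$ changes. Using $\log s\le s-1$,
$$e_1\log\frac{e_1}{e_{-1}}+(1-e_1)\log\frac{1-e_1}{1-e_{-1}}\le He_1+e^He_{-1}\le Ce_1.$$
By the chain rule, the relative entropy between the laws of the decision sequence in states $1$ and $-1$ is at most $CM_1$.

The Bretagnolle–Huber inequality [17] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any probability measures $P,P'$ and event $E$. Applying it to each player's decision gives
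$$M_1+M_{-1}\ge\frac N2e^{-CM_1}.$$
Hence $e^{(C+2)(M_1+M_{-1})}\ge N$, and $M\ge c\log N$.

*Part 2.* In equilibrium a player buys only if her score is nonnegative. A move by player $n$ can change the public score only if she buys with positive probability. In the notation of (10), this requires $y-\ell^n+h\ge0$. Her new contribution is at least $-l$, so the new public score is at least $-H$.

The public score thus never falls below $\min\{y_0,-H\}$, and $\mathbb P_1(E)\ge c\,\mathbb P_{-1}(E)$ for every public event $E$. Take $E$ to be the event that player $n$ never buys. Her error probabilities in the two states sum to at least $c$, so $M\ge cN$. ∎

## References

[1] A. V. Banerjee, "A simple model of herd behavior," *Quarterly Journal of Economics*, vol. 107, 1992.

[2] S. Bikhchandani, D. Hirshleifer, and I. Welch, "A theory of fads, fashion, custom, and cultural change as informational cascades," *Journal of Political Economy*, vol. 100, 1992.

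[3] L. Smith and P. Sørensen, "Pathological outcomes of observational learning," *Econometrica*, vol. 68, 2000.

[4] D. Rosenberg and N. Vieille, "On the efficiency of social learning," *Econometrica*, vol. 87, 2019.

[5] F. Brandl, W. Huang, and A. Jain, "On the inefficiency of social learning," arXiv:2602.08812, 2026.

[6] Y. Peres, M. Z. Rácz, A. Sly, and I. Stuhl, "How fragile are information cascades?" arXiv:1711.04024, 2017.

[7] C. Chamley and D. Gale, "Information revelation and strategic delay in a model of investment," *Econometrica*, vol. 62, 1994.

[8] J. Zhang, "Strategic delay and the onset of investment cascades," *RAND Journal of Economics*, vol. 28, 1997.

[9] C. Chamley, "Delays and equilibria with large and small information in social learning," *European Economic Review*, vol. 48, 2004.

[10] P. Murto and J. Välimäki, "Delay and information aggregation in stopping games with private information," *Journal of Economic Theory*, vol. 148, 2013.

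[11] W. Hann-Caruthers, M. Pan, and O. Tamuz, "Network and timing effects in social learning," arXiv:2412.07061, 2024.

[12] D. N. Hauser, P. Murto, and J. Välimäki, "Social learning with endogenous timing," seminar slides, Toulouse School of Economics, 2023.

[13] I. Bistritz, N. Heydaribeni, and A. Anastasopoulos, "Do informational cascades happen with non-myopic agents?" arXiv:1905.01327, 2019.

[14] K. Hendricks, A. Weiss, and C. Wilson, "The war of attrition in continuous time with complete information," *International Economic Review*, vol. 29, 1988.

[15] A. R. Admati and M. Perry, "Strategic delay in bargaining," *Review of Economic Studies*, vol. 54, 1987.

[16] D. M. Kreps and R. Wilson, "Sequential equilibria," *Econometrica*, vol. 50, 1982.

[17] J. Bretagnolle and C. Huber, "Estimation des densités: risque minimax," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 47, 1979.
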